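# The Minimax Law of Replica Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed training budget, DiLoCo loses accuracy as replicas are added, and the size of the loss depends on the inner optimizer. We determine how much of this loss any inner optimizer can avoid. We study stochastic convex problems with i.i.d. data, unknown coordinate noise scales and $p\ge2$ finite noise moments. Each replica may apply an arbitrary function to its own gradient history, and the outer optimizer may be any linear rule. With $N$ examples and $R$ replicas, we prove that the minimax excess loss is, up to logarithmic factors,
$$N^{-1/2}+(R/N)^{\frac34-\frac1{2p}},$$
whereas data-parallel AdaGrad attains $N^{-1/2}$. Under bounded noise, the data-parallel rate therefore survives up to about $N^{1/3}$ replicas. Under finite variance, no inner optimizer does substantially better than one replica training alone. The lower bound holds even with synchronization after every step. A coordinatewise whitening optimizer that never shares its state attains it. We also show that tuning does not remove the degradation in high dimension, and that a fixed $\beta_2$ gives Adam an error floor that rises with $R$.

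## 1 Introduction

DiLoCo trains one model on several poorly connected replicas (Douillard et al., 2023). Each replica runs an inner optimizer with a private state, and an outer optimizer applies the averaged displacements. Dividing a fixed budget among more replicas makes the final model worse than its data-parallel (DP) counterpart (Charles et al., 2025).

Belilovsky et al. (2026) show that the inner optimizer largely controls this degradation, with whitening optimizers degrading least. They also find that it persists when replicas are averaged after every step. Parameter drift cannot explain that observation. What remains is that each replica transforms its gradients nonlinearly before they are averaged.

Their analysis describes the mean and covariance of updates for particular optimizers. It leaves the main design question open. Could a better inner optimizer remove the degradation, and if not, what is the best achievable loss as a function of the replica count?

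We answer this question for convex problems with unknown coordinate scales, the setting for which adaptive optimizers were first developed. We establish three results.

- **A lower bound for every inner optimizer.** It allows arbitrary memory, learned bases, randomization, any number of local steps and any linear outer optimizer.
- **A matching upper bound.** Local AdaGrad with a suitable learning-rate multiplier is minimax optimal up to logarithms. Together the two bounds identify the critical replica count $N^{(p-2)/(3p-2)}$.
- **Limits of tuning and memory.** In polynomial dimension, one distribution of smooth problems defeats every method with bounded steps, including methods tuned to that distribution. For an optimizer with short memory, the memory length replaces $N/R$ in the bound.

## 2 Related Work

**Replica scaling in DiLoCo.** Charles et al. (2025) fit empirical scaling laws. Thérien et al. (2025) and Belilovsky et al. (2026) improve replica scaling through the inner optimizer, and Horoi et al. (2026) through a nonlinear outer step. Agarwala (2026) analyzes inner SGD in a high-dimensional model. Woodworth et al. (2021) determine the minimax rate under intermittent communication in Euclidean geometry. With one local step their algorithm class contains DP, so it does not exhibit the gap studied here.

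**Local adaptive optimizers.** Chen et al. (2020) and Wang et al. (2021) show that particular adaptive methods with private states can fail on heterogeneous clients. The guarantees of Xie et al. (2019), Cheng and Glasgow (2025) and Wang et al. (2026) rely on shared or synchronized preconditioners. In statistics, Zhang et al. (2013) study the bias of averaged local estimators, and Szabó and van Zanten (2019) show that particular distributed tuning rules fail to adapt. Our lower bound uses identically distributed data and covers all local update rules. Our upper bound shares no optimizer state.

**Rare events and polynomial approximation.** Hiding a mean in a rare event goes back to Bahadur and Savage (1956). Rare large gradients also drive the Adam counterexample of Reddi et al. (2018) and the adaptivity lower bounds of Carmon and Hinder (2024). Building priors by duality with polynomial approximation follows Lepski et al. (1999) and Wu and Yang (2016). Our construction iterates these ideas over a hierarchy of gradient scales. The optimizer in our upper bound is the dual-averaging form of AdaGrad (McMahan and Streeter, 2010; Duchi et al., 2011; Orabona and Pál, 2018). What is new there is the analysis of its replica average.

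## 3 Background: Additive Methods in the DiLoCo Framework

There are $N$ i.i.d. examples, and each of the $R$ replicas receives $n=N/R$ of them. Each example yields one stochastic gradient. With local batch size $b$, a replica takes $T=n/b$ inner steps in total. Training starts at $\theta=0$. Throughout, $c$ and $C$ denote positive absolute constants.

> **Algorithm 1: DiLoCo with an arbitrary inner optimizer.** In each round:
>
> 1. Every replica $r$ copies the shared parameters into $\theta_r$.
> 2. It takes $H$ steps $\theta_r\leftarrow c_t\theta_r-U_{r,t}$. Here $c_t$ is a fixed weight-decay factor, and $U_{r,t}$ is any function of a random seed and the gradients that replica $r$ has observed so far.
> 3. The displacements are averaged, and a linear outer optimizer, such as Nesterov momentum, updates the shared parameters.
>
> The output $\hat\theta$ is a fixed linear combination of the iterates.

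By induction, every iterate is a fixed linear combination of the updates $U_{r,t}$. Grouping them by replica gives
$$\hat\theta=\sum_{r=1}^R\phi_r\big(\omega,\ \text{gradients observed by replica }r\big),\tag{1}$$
where the seed $\omega$ is independent of the data. We call any method of the form (1) **additive**. The maps $\phi_r$ may differ between replicas and may use per-example gradients.

This class contains DiLoCo with inner SGD, AdamW, Shampoo, SOAP, SPlus or Muon, for every $b$, $H$ and schedule. It excludes synchronized optimizer states, nonlinear outer steps, and updates that depend nonlinearly on the shared parameters.

**Problem class.** A problem consists of a convex $f:\mathbb R^d\to\mathbb R$, a stochastic gradient $g(\theta;x)$ whose mean is a subgradient $\nabla f(\theta)$, and a nonzero vector of noise scales $\sigma$. For fixed $p\in[2,\infty]$ and $B\geq1$, we require for all $\theta$ and $i$ that
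$$\|g_i(\theta;x)-\nabla_if(\theta)\|_{L^p}\le\sigma_i,\qquad B\,(\nabla_if(\theta))^2\le\operatorname{Var}g_i(\theta;x).\tag{2}$$
The second condition says that global batches of size up to $B$ are noise dominated, so DP uses them efficiently. The noise law may depend on $\theta$.

We compare the output with the best model in a box:
$$\operatorname{Risk}=\sup_{\text{problems}}\ \frac{\mathbb Ef(\hat\theta)-\min_{\|u\|_\infty\le D}f(u)}{D\,\|\sigma\|_1}.\tag{3}$$
A method may depend on $N,R,B,D,p$ and $d$, but not on $\sigma$. DP AdaGrad with any global batch size up to $B$ has risk $O(N^{-1/2})$ (Duchi et al., 2011).

## 4 Limits of Inner Optimizers under Replica Scaling

Section 4.1 states the law. Section 4.2 gives the obstruction, and Section 4.3 gives an optimizer that meets it. Section 4.4 treats tuning and second-moment memory. We assume throughout that $n\ge16$ and $R\le B\le n$, and we write
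$$\gamma=\frac34-\frac1{2p}.$$

### 4.1 The Replica-Scaling Law

**Theorem 1 (Minimax replica scaling).** *For every $d\ge1$ and $p\in[2,\infty]$,*
$$\frac{c}{\log^{5/2}N}\left[\frac1{\sqrt N}+\Big(\frac RN\Big)^{\gamma}\right]\le\inf_{\text{additive methods}}\operatorname{Risk}\le C\log^5N\left[\frac1{\sqrt N}+\Big(\frac RN\Big)^{\gamma}\right].$$
*The infimum includes the choice of $b$ and $H$.*

*Proof.* The lower bound is Proposition 3. For the upper bound, apply Proposition 4 with $b=1$ and $\alpha=\min\{\sqrt R,\ n^{\gamma-1/2}\}$. The first term of (5) is then $\max\{N^{-1/2},n^{-\gamma}\}$, the second is at most $N^{-1/2}$, and the third is at most $2\Lambda^5n^{-\gamma}$. ∎

The two terms of the law cross at $R_\star=N^{(p-2)/(3p-2)}$.

| Noise | Replica term | Critical replica count $R_\star$ |
|---|---|---|
| Finite variance | $(R/N)^{1/2}$ | $1$ |
| Finite fourth moment | $(R/N)^{5/8}$ | $N^{1/5}$ |
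| Bounded | $(R/N)^{3/4}$ | $N^{1/3}$ |

In the first row, the replica term equals the risk of one replica trained on its own $n$ examples.

### 4.2 Gradient Distributions That Defeat Local Updates

A replica that sees only small gradients cannot rule out rare large gradients of the opposite sign. If those exist, the few replicas that see them must outweigh all the others. Their strong response must in turn be outweighed when still larger gradients exist. The required response thus grows without bound across scales.

The next result makes this precise. For a law $P$ on $\mathbb R$, let $\mu(P)$ be its mean and $\sigma(P)$ its centered $L^p$ norm.

**Proposition 2 (A prior with vanishing posterior mean).** *Let $n\geq16$, $0<\zeta\le\frac12$ and $L=\lceil\log_2(1/\zeta)\rceil+15$. There is a prior $\pi$ on finitely many laws, each finitely supported in $\{1\le|x|\le A\}$ with $A\le\sqrt n\,(2L/\zeta)^4$, that has the following properties. If $P\sim\pi$ and $X_1,\dots,X_n$ are i.i.d. from $P$, then*

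- *(a) $n\,\mu(P)^2\le\operatorname{Var}(P)$ almost surely;*
- *(b) $\mathbb E\,\sigma(P)\le50L^{5/2}n^{\gamma}\,\mathbb E|\mu(P)|$;*
- *(c) $\mathbb E\big|\mathbb E[\mu(P)\mid X_1,\dots,X_n]\big|\le\zeta\,\mathbb E|\mu(P)|$.*

The proof is in Appendix A.1. By (b), the mean gradient is at least about $n^{-\gamma}$ times the noise scale. By (c), it is nearly orthogonal to every bounded function of one replica's data. This orthogonality survives summation over replicas, and making $\zeta$ polynomially small costs only logarithms.

**Proposition 3 (Lower bound).** *Every additive method satisfies*
$$\operatorname{Risk}\ge c\max\{N^{-1/2},\ n^{-\gamma}\log^{-5/2}N\}.$$

The proof, in Appendix A.2, does not assume bounded updates. It derives the required bound from the method's own risk.

### 4.3 Whitening with Unsynchronized States

Take $H=1$, and let $X_{r,t}$ be the minibatch gradient of replica $r$ at the shared point $\theta_t$, with $\theta_1=0$. In each coordinate, set
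$$y_{r,t}=\operatorname{clip}_{[-\Lambda,\Lambda]}\left(\frac{\sum_{k\le t}X_{r,k}}{\big(\sum_{k\le t}X_{r,k}^2\big)^{1/2}}\right),\qquad\theta_{t+1}=-\frac{\alpha D}R\sum_ry_{r,t}.\tag{4}$$
Here $0/0=0$, and $\Lambda=C_0\log(2T)$ for a sufficiently large absolute constant $C_0$. The output is $\hat\theta=T^{-1}\sum_{t\le T}\theta_t$. This is Algorithm 1 with $U_{r,t}=\alpha D(y_{r,t}-y_{r,t-1})$ and plain averaging.

**Proposition 4 (Upper bound).** *If $Rb\le B$ and $\alpha\ge1$, method (4) satisfies*
$$\operatorname{Risk}\le C\left[\frac1{\alpha\sqrt n}+\frac{\alpha}{R\sqrt n}+\alpha\Lambda^5\left(n^{\frac1p-1}+\frac1{\sqrt{nT}}\right)\right].\tag{5}$$

The proof is in Appendix A.3. Applying a regret bound to each replica separately gives a term of order $\alpha/\sqrt n$, and hence no gain from replicas. We show that the scatter between replicas cancels all but an $O(1/R)$ fraction of that term. The last term of (5) pays for the replicas having different denominators.

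The first two terms favor $\alpha=\sqrt R$, the calibration that Belilovsky et al. (2026) derive for one SPlus step. Beyond $R_\star$, the multiplier used in Theorem 1 decreases with $R$, or stays constant when $p=2$. Theorem 1 uses $b=1$, but (5) gives the same rate for any global batch $Rb\le B$ as long as $T\ge R^2$.

### 4.4 Tuning and Second-Moment Memory

Definition (3) hides the overall noise level from the method and allows $f$ to have no minimizer in the box. Neither feature is needed when the dimension is large and the steps are bounded.

Say that a method has **reach** $\Gamma\ge1$ and **memory** $w$ if each gradient evaluation point, and the output, is a sum of at most $N$ terms of the following kind. Each term has sup norm at most $\Gamma D$, and depends only on the seed and the gradients from a fixed set of at most $w$ examples.

Algorithm 1 with bounded updates has memory $n$. Its reach is polynomial in $N$ if the updates are normalized and the weight-matrix sizes, learning rates and accumulated outer coefficients are polynomial in $N$.

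**Proposition 5 (Tuning does not help).** *Let $\max\{16,B\}\le w\le n$ and $d\ge(N\Gamma)^C$. There is a distribution over problems satisfying (2), each smooth and convex with minimum value $0$ attained in $[-D,D]^d$, such that every method of reach $\Gamma$ and memory $w$ satisfies*
$$f(\hat\theta)\ge\Big(1-\frac2N\Big)f(0)\ge\frac{c\,D\|\sigma\|_1}{w^{\gamma}\log^{5/2}(N\Gamma)}$$
*with probability at least $1-9/N$. The method may depend on this distribution.*

On these problems the method makes essentially no progress. The result also covers exponentially decaying memory. Consider Adam updates $m/(\sqrt v+\epsilon)$, with bias correction omitted.

**Proposition 6 (A floor for fixed $\beta_2$).** *Fix $K\ge1$. Run Algorithm 1 with inner Adam, global batch $Rb=B$, $\beta_1\le\beta_2\le1-1/N$ and $\epsilon\ge N^{-K}$. Suppose each Adam update enters each iterate and the output with a coefficient of magnitude at most $N^KD$. If $d\ge N^{C_K}$, then*
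$$\operatorname{Risk}\ge\frac{c_K}{\log^4N}\left(\frac{\min\{1,\ R(1-\beta_2)\}}{B}\right)^{\gamma}.$$

Both proofs are in Appendix A.4. Apart from logarithms, this floor does not decrease with the training budget. It grows like $R^\gamma$ until $R$ reaches $1/(1-\beta_2)$. The rule $1-\beta_2\propto1/R$ (Marek et al., 2025; Belilovsky et al., 2026) holds it constant.

**Implications for optimizer design.** The problems drawn from our prior are linear wherever the method visits them, so the expected loss there depends only on the mean update. Improving the update covariance alone cannot overcome the bound.

Beyond $R_\star$, one must give up an assumption of the theorem. If the scales $\sigma_i$ are known, inner SGD with step sizes proportional to $1/\sigma_i$ attains the DP rate. If the outer optimizer may be nonlinear, inner SGD with outer AdaGrad at $H=1$ is exactly DP AdaGrad. Applying the nonlinearity after averaging, as IsoLoCo does (Horoi et al., 2026), can therefore be polynomially stronger than any nonlinearity applied before averaging.

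## 5 Conclusion

With unknown noise scales, private optimizer states and a linear outer step, replica scaling follows the law $N^{-1/2}+(R/N)^{3/4-1/(2p)}$, and coordinatewise whitening attains it. For $p>2$, the number of replicas that can be used without degrading the rate grows with the budget. This agrees qualitatively with the improvement observed at larger training scales.

The law is a worst-case statement, and its logarithmic factors are too large to predict losses at present replica counts. It does not rank Muon against SOAP or SPlus. A matching upper bound for learned bases in spectral geometry remains open.

## References

- Agarwala (2026). High dimensional theory of two-phase optimizers. arXiv:2603.26954.
- Bahadur and Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*
- Belilovsky, Horoi, Oyallon and Thérien (2026). How inner optimizers shape replica scaling. arXiv:2610.19064.
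- Carmon and Hinder (2024). The price of adaptivity in stochastic convex optimization. *COLT*.
- Charles et al. (2025). Communication-efficient language model training scales reliably and robustly: Scaling laws for DiLoCo.
- Chen, Li and Li (2020). Toward communication efficient adaptive gradient method.
- Cheng and Glasgow (2025). Convergence of distributed adaptive optimization with local updates. *ICLR*.
- Douillard et al. (2023). DiLoCo: Distributed low-communication training of language models.
- Duchi, Hazan and Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
- Freedman (1975). On tail probabilities for martingales. *Ann. Probab.*
- Horoi et al. (2026). IsoLoCo, as described in Belilovsky et al. (2026).
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
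- Marek et al. (2025). Small batch size training for language models.
- McMahan and Streeter (2010). Adaptive bound optimization for online convex optimization. *COLT*.
- Orabona and Pál (2018). Scale-free online learning. *Theoret. Comput. Sci.*
- Reddi, Kale and Kumar (2018). On the convergence of Adam and beyond. *ICLR*.
- Szabó and van Zanten (2019). An asymptotic analysis of distributed nonparametric methods. *JMLR*.
- Thérien, Huang, Defazio, Rish and Belilovsky (2025). MuLoCo: Muon is a practical inner optimizer for DiLoCo. arXiv:2505.23725.
- Wang, Dadras and Yurtsever (2026). Adaptive federated optimization across smooth and nonsmooth regimes. arXiv:2610.39716.
- Wang, Xu, Garrett, Charles, Liu and Joshi (2021). Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305.
- Woodworth, Bullins, Shamir and Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*.
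- Wu and Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*.
- Xie, Koyejo, Gupta and Lin (2019). Local AdaAlter. arXiv:1911.09030.
- Zhang, Duchi and Wainwright (2013). Communication-efficient algorithms for statistical optimization. *JMLR*.

## Appendix A: Supporting Proofs

### A.1 Proof of Proposition 2 (construction of the prior)

**Levels.** Put $q=1/(2L^3)$, $A_0=\sqrt n$ and $A_{j+1}=8A_j/q$. Write $\|P\|_p$ for the uncentered $L^p$ norm of $P$, and $P^n$ for its $n$-fold product. A law has *level $j$* if it is finitely supported in $\{1\le|x|\le A_j\}$ and
$$|\mu(P)|\le4A_j/n,\qquad\|P\|_p\le4A_jn^{-1/p}.$$
For a signed measure $\nu$ on $\mathbb R^n$, define
$$\|\nu\|_*=\inf\Big\{\sum_kc_k:\ |\nu|\le\sum_kc_kP_k^n,\ c_k\geq0\Big\}.$$
The sums are finite, and each $P_k$ must have some level. This quantity is subadditive and dominates the total variation norm. We will prove the following strengthening of (c):
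$$\big\|\mathbb E_\pi[\mu(P)P^n]\big\|_*\le\zeta\,\mathbb E_\pi|\mu(P)|.\tag{A.1}$$
It implies (c), because the left side of (c) is the total variation norm of $\mathbb E_\pi[\mu(P)P^n]$.

**Two families.** In the *base family*, $P_z$ is the law on $\{\pm1\}$ with mean $z/\sqrt n$, and we set $I=[-1,1]$. It has level $0$ for real $|z|\le2$.

In an *outlier family*, we start from a level-$j$ law $P$ and a sign $s$, and set
$$P_z=(1-z/n)P+(z/n)\,\delta_{sA_{j+1}},\qquad I=[0,1].$$
For $0\le z\le2$ we have $|\mu(P_z)|\le(4A_j+2A_{j+1})/n$ and $\|P_z\|_p\le\|P\|_p+(z/n)^{1/p}A_{j+1}$. Hence $P_z$ has level $j+1$.

**Lemma 7.** *In either family, let $z',z''\in I$ with $|z'-z''|\le L^{-2}$. There are finitely many $z_k\in I$ and real $c_k$ with*
$$\sum_k|c_k|\le2L^2|z'-z''|,\qquad\Big\|P_{z'}^n-P_{z''}^n-\sum_kc_kP_{z_k}^n\Big\|_*\le2^{12-L}.$$

*Proof.* The mass that $P_z^n$ assigns to each point is a polynomial in $z$. We first bound it on the complex circle $|z|=2$.

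In an outlier family, $|P_z|\le\frac{n+2}{n-2}P_2$, so $|P_z^n|\le e^5P_2^n$.

In the base family, the density of $P_z^n$ relative to the uniform law is $\prod_k(1+zx_k/\sqrt n)$. Since $|1+u|\le e^{\operatorname{Re}u+|u|^2/2}$, its modulus is at most $\exp(2|\sum_kx_k|/\sqrt n+2)$. For real $|u|\le\frac12$ we have $1+u\ge e^{u-u^2}$, so the densities at $z=\pm2$ are at least $\exp(\pm2\sum_kx_k/\sqrt n-4)$. Thus $|P_z^n|\le e^6(P_2^n+P_{-2}^n)$.

Apply Cauchy's coefficient estimate at each point. In both families, the terms of degree greater than $L$ sum to a measure of $*$-norm at most $2e^62^{-L}$, for every $z\in I$.

Markov's polynomial inequality gives $\max_I|h'|\le2L^2\max_I|h|$ when $\deg h\le L$. On this space of polynomials, the functional $h\mapsto h(z')-h(z'')$ therefore has norm at most $2L^2|z'-z''|$. The dual unit ball is the convex hull of the signed point evaluations. So the functional equals $h\mapsto\sum_kc_kh(z_k)$, with $\sum_k|c_k|\le2L^2|z'-z''|\le2$.

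With these weights, all terms of degree at most $L$ cancel. The rest has $*$-norm at most $8e^62^{-L}\le2^{12-L}$. ∎

**Recursive cancellation.** We build a finite list of *atoms* $(a,P)$, each with $a\,\mu(P)>0$. Set
$$\tau=L^{-5/2}n^{1/2-\gamma},\qquad\kappa=2L^2\tau\le\tfrac12.$$
After stage $j$, the list will satisfy
$$\sum_{\text{atoms}}aP^n=\sum_\ell c_\ell Q_\ell^n+E_j,\qquad\sum_\ell|c_\ell|\le\kappa L^{-j},\tag{A.2}$$
where every $Q_\ell$ has level $j$ and $E_j$ collects the errors from Lemma 7.

At stage $0$, take the atoms $(\frac12,P_\tau)$ and $(-\frac12,P_{-\tau})$ from the base family. Lemma 7 gives (A.2).

To pass from $j$ to $j+1$, take each nonzero term $c_\ell Q_\ell^n$. Form the outlier family of $Q_\ell$ with $s=-\operatorname{sign}c_\ell$, and add the atom $(-c_\ell,P_q)$. Since $4A_j=qA_{j+1}/2$,
$$\frac{qA_{j+1}}{2n}\le s\,\mu(P_q)\le\frac{3qA_{j+1}}{2n},\tag{A.3}$$
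so the atom has the required sign. The term becomes $c_\ell(P_0^n-P_q^n)$. Lemma 7 replaces it by level-$(j+1)$ terms of total weight at most $2L^2q|c_\ell|=|c_\ell|/L$, which restores (A.2).

Stop at the least $J$ with $L^J\ge2/\zeta$. The outlier atoms have total weight at most $2\kappa$, and
$$\|E_J\|_*\le2^{12-L}(\tfrac12+2\kappa)\le\zeta/2.$$
Hence $\|\sum aP^n\|_*\le\zeta$, while $\sum|a|\ge1$.

**The prior.** Give the atom $(a,P)$ probability $a/(Z\mu(P))$, where $Z$ is the normalizing constant. Then $\mathbb E[\mu P^n]=Z^{-1}\sum aP^n$ and $\mathbb E|\mu|=Z^{-1}\sum|a|$. This proves (A.1). Since $L\ge16$, we may take $A=A_J\le\sqrt nL^{4J}\le\sqrt n(2L/\zeta)^4$.

For (a), a base atom has $n\mu^2=\tau^2\le1-\tau^2/n$. An outlier atom has second moment at least $qA_{j+1}^2/n$, which exceeds $(n+1)\mu^2$ by (A.3).

For (b), a base atom has $\sigma/|\mu|\le2\sqrt n/\tau$. An outlier atom has $\sigma\le2\|P_q\|_p\le3(q/n)^{1/p}A_{j+1}$, so (A.3) gives $\sigma/|\mu|\le12L^3n^{1-1/p}$. Therefore
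$$\frac{\mathbb E\sigma}{\mathbb E|\mu|}\le\sum_{\text{atoms}}|a|\frac{\sigma}{|\mu|}\le\frac{2\sqrt n}\tau+48\,\tau L^5n^{1-1/p}=50L^{5/2}n^\gamma.\qquad∎$$

### A.2 Proof of Proposition 3 (lower bound)

We use one coordinate and set all other gradients to zero.

**The replica term.** We may assume $\operatorname{Risk}\le1$. For $\mathbf x\in\mathbb R^n$, let $\Psi_\omega(\mathbf x)=\sum_r\phi_r(\omega,\mathbf x)$. We claim that every law $P$ of any level $j$ satisfies
$$\mathbb E_\omega\int|\Psi_\omega|\,dP^n\le2^{21}N^2D.\tag{A.4}$$

Because $|\mu(P)|\le4A_j/n$, there is a law $P'$ on $\{\pm A_j\}$ for which $P_\circ=(1-8/n)P+(8/n)P'$ has mean zero. It satisfies $P^n\le2^{16}P_\circ^n$.

Consider the oracle that returns $A_j\operatorname{sign}\theta$ with probability $1/(2N)$, and otherwise draws from $P_\circ$. Its objective is $A_j|\theta|/(2N)$, and its variance is at least $4A_j^2/n$. So (2) holds with $\sigma=2A_j$, and the risk bound gives $\mathbb E|\hat\theta|\le4ND$. With probability at least $\frac12$, the rare branch is never taken. Hence $\mathbb E|\hat\theta|\le8ND$ when all gradients are i.i.d. from $P_\circ$.

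Under that law and for fixed $\omega$, the summands in (1) are independent. Jensen's inequality gives
$$\mathbb E|\phi_r-\mathbb E\phi_r|\le\mathbb E|\hat\theta-\mathbb E\hat\theta|\le2\,\mathbb E|\hat\theta|,$$
with all expectations conditional on $\omega$. Thus $\int|\Psi_\omega|\,dP_\circ^n\le(2R+1)\,\mathbb E[\,|\hat\theta|\mid\omega]$. Averaging over $\omega$ proves (A.4).

Now take the prior with $\zeta=2^{-22}N^{-2}$. For $P\sim\pi$, use the sample loss $x\theta$ with $x\sim P$. It satisfies (2) by Proposition 2(a), since $B\le n$. Its excess loss is
$$\mu(P)\,\mathbb E_\omega\int\Psi_\omega\,dP^n+D|\mu(P)|.$$
By (A.1) and (A.4), the prior mean of the first term has magnitude at most $\frac D2\mathbb E|\mu|$. Therefore $\operatorname{Risk}\cdot\mathbb E\sigma\ge\frac12\mathbb E|\mu|$, and Proposition 2(b) gives the bound.

**The statistical term.** This is the classical two-point argument. Let $a=1/(4\sqrt N)$ and $f_\pm=a|\theta\mp D|$. Use $\{\pm1\}$-valued gradients with mean $a\operatorname{sign}(\theta\mp D)$, so that (2) holds with $\sigma=2$. Each query contributes at most $5a^2$ to the Kullback–Leibler divergence between the two transcripts. By Pinsker's inequality, their total variation distance is below $\frac12$. Since $f_++f_-\ge2aD$, one of the two expected losses is at least $aD/2$. ∎

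### A.3 Proof of Proposition 4 (upper bound)

The assumptions $Rb\le B\le n$ give $R\le T$. Fix a coordinate with noise scale $\sigma>0$ and drop its index. A coordinate with $\sigma=0$ has zero gradient by (2).

Let $\mathbb E_t$ denote expectation given everything before step $t$. Given that past, the $X_{r,t}$ are i.i.d. across replicas. Write $g_t=\mathbb E_tX_{r,t}$ and $v_t=\mathbb E_tX_{r,t}^2$. By (2),
$$g_t^2\le v_t/R,\qquad v_t\le2\sigma^2/b.$$

A bar, or $\operatorname{avg}$, denotes an average over replicas. Put $W_r=\sum_tX_{r,t}\,y_{r,t-1}$. For any fixed $|u|\le D$,
$$\mathbb E\sum_tg_t(\theta_t-u)\le D\Big(\Big|\mathbb E\sum_tg_t\Big|-\alpha\,\mathbb E\bar W\Big).\tag{A.5}$$
By convexity, the excess loss is at most the sum of (A.5) over coordinates, divided by $T$. It remains to bound $\mathbb E\bar W$ from below.

**Step 1: truncation.** Let $m_0=\sigma(b^{-1/2}+n^{1/p}/b)$ and $m=\Lambda m_0$, so that $v_t\le m^2$. We claim that
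$$\mathbb E_t\big[X_{r,t}^2\mathbf 1\{|X_{r,t}|>m\}\big]\le m^2/T.\tag{A.6}$$

Split each example's noise at magnitude $a=\sigma n^{1/p}$, and center both parts. This writes $X_{r,t}=Y+Y'$, where $Y$ is $g_t$ plus the average of the small parts. The large part of one example has variance at most $\sigma^pa^{2-p}=a^2/n$, and it vanishes if $p=\infty$. Hence $\mathbb E_tY'^2\le m_0^2/T$.

Bernstein's inequality gives $\mathbb P_t(|Y|>Cm_0z)\le2e^{-z}$ for $z\ge1$. For large $C_0$, it follows that $\mathbb E_t[Y^2\mathbf 1\{|Y|>m/2\}]\le m_0^2/T$. Now (A.6) follows from
$$X^2\mathbf 1\{|X|>m\}\le4Y^2\mathbf 1\{|Y|>m/2\}+4Y'^2.$$

Define $X'_{r,t}=X_{r,t}\mathbf 1\{|X_{r,t}|\le m\}$ and $O_r=\sum_t|X_{r,t}-X'_{r,t}|$. By (A.6), $\mathbb E_t|X_{r,t}-X'_{r,t}|\le m/T$. Hence $\mathbb EO_r\le m$ and $\mathbb EO_r^2\le2m^2$.

**Step 2: a common denominator.** Set
$$S_{r,t}=\sum_{k\le t}X_{r,k},\qquad\lambda_{r,t}^2=\sum_{k\le t}X_{r,k}^2,\qquad\rho_t^2=m^2+\sum_{k\le t}v_k,\qquad\delta_t=\rho_t-\rho_{t-1}.$$
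The process $\rho_t$ is predictable and common to all replicas. It satisfies $\delta_t\le m$, $\rho_t\le\sqrt2\rho_{t-1}$ and $\rho_T\le m\sqrt{T+1}$. Consequently $\sum_t\delta_t/\rho_{t-1}\le\Lambda$.

Write $S'_{r,t}=\sum_{k\le t}X'_{r,k}=M_t+Z_{r,t}$. Here $M_t=\sum_{k\le t}\mathbb E_kX'_{r,k}$ is common to all replicas, and $Z_{r,t}$ is a martingale. Let $\mathcal G$ be the event that, for all $r$ and $t$,
$$|Z_{r,t}|\le\frac{\Lambda\rho_t}4,\qquad\frac1m\Big|\sum_{k\le t}\big(X_{r,k}'^2-\mathbb E_kX_{r,k}'^2\big)\Big|\le\frac{\Lambda\rho_t}4.$$

Both martingales have increments at most $2m$ and predictable variance at most $\rho_t^2$. By Freedman (1975), the probability that such a martingale reaches $\pm x$ while its predictable variance is at most $v$ is at most $2\exp(-x^2/(2v+4mx/3))$. Apply this on each range $2^jm\le\rho_t<2^{j+1}m$. A union bound gives
$$\mathbb P(\mathcal G^c)\le CR\log(2T)\,e^{-c\Lambda}\le T^{-2}.$$

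Let $e_r=\max_{0\le t\le T}|\lambda_{r,t}-\rho_t|$. On $\mathcal G$, (A.6) gives $|\sum_{k\le t}X_{r,k}'^2-\rho_t^2|\le\Lambda m\rho_t/4+2m^2$, so $e_r\le\Lambda m+O_r$. Off $\mathcal G$, we have $e_r\le m\sqrt{T+1}+O_r$. Therefore
$$\mathbb Ee_r^2\le C\Lambda^2m^2.\tag{A.7}$$

**Step 3: one replica.** Drop the index $r$, and define
$$\Phi(S,\lambda)=\max_{|y|\le\Lambda}\big(Sy-\lambda y^2/2\big).$$
At $(S_t,\lambda_t)$ the maximum, denoted $\Phi_t$, is attained by $y_t$. Put $\Delta_t=\lambda_t-\lambda_{t-1}$. Strong concavity at time $t-1$, followed by maximization over $y_t-y_{t-1}$, gives
$$\Phi_t-\Phi_{t-1}\le X_ty_{t-1}-\frac{\Delta_ty_{t-1}^2}2+\frac{(X_t-\Delta_ty_{t-1})^2}{2\lambda_t}.$$
Steps with $\lambda_t=0$ contribute nothing. Using $X_t^2/(2\lambda_t)\le\Delta_t\le|X_t|$ and summing,
$$W\ge\Phi_T+\sum_t\Delta_t\Big(\frac{y_{t-1}^2}2-1\Big)-2\Lambda^2\sum_t\frac{|X_t|\Delta_t}{\lambda_t}.\tag{A.8}$$

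Let $X_*=\max_t|X_t|\le m+O$. Since $\lambda_T\le\sqrt TX_*$, the last sum is at most
$$\int_0^{\lambda_T}\min\{1,X_*/\lambda\}\,d\lambda\le\Lambda X_*.$$

Next we replace $\Delta_t=X_t^2/(\lambda_t+\lambda_{t-1})$ by $\tilde\Delta_t=X_t^2/(\rho_t+\rho_{t-1})$. They differ by at most $2e\Delta_t/\rho_t$, where $e=e_r$. Summation by parts gives
$$\sum_t\frac{\Delta_t}{\rho_t}\le\sum_t\frac{\delta_t}{\rho_t}+\frac{2e}m\le\Lambda+\frac{2e}m.$$
By (A.7), the replacement changes (A.8) by at most $C\Lambda^4m$ in expectation. Since $\mathbb E_t\tilde\Delta_t=\delta_t$ and $y_{t-1}$ is predictable, we may then replace $\tilde\Delta_t$ by $\delta_t$.

Finally we replace $(S_t,\lambda_t)$ by $(S'_t,\rho_t)$, using
$$\big|y_t-\operatorname{clip}(S'_t/\rho_t)\big|\le\frac{\Lambda e+O}{\rho_t},\qquad\big|\Phi_T-\Phi(S'_T,\rho_T)\big|\le\Lambda O+\Lambda^2e.$$
This again costs at most $C\Lambda^4m$ in expectation. Averaging over replicas,
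$$\mathbb E\bar W\ge\mathbb E\Big[\operatorname{avg}\Phi(S'_{r,T},\rho_T)+\sum_t\frac{\delta_t\operatorname{avg}\min\{S_{r,t-1}'^2,\ \Lambda^2\rho_{t-1}^2\}}{2\rho_{t-1}^2}-\sum_t\delta_t\Big]-C\Lambda^4m.\tag{A.9}$$

**Step 4: the scatter between replicas.** Let $s_t^2=\operatorname{avg}(Z_{r,t}-\bar Z_t)^2$. On $\mathcal G$,
$$\operatorname{avg}\min\{S_{r,t}'^2,\ \Lambda^2\rho_t^2\}\ge s_t^2.$$
Indeed, if $|M_t|\le\Lambda\rho_t/2$, the minimum is always $S_{r,t}'^2$, and a second moment dominates a variance. Otherwise $|S'_{r,t}|\ge\Lambda\rho_t/4\ge s_t$ for every $r$.

On $\mathcal G$, the value $y=(Z_{r,T}-\bar Z_T)/\rho_T+\operatorname{sign}(\bar S'_T)/\alpha$ is feasible in the definition of $\Phi$. Substituting it gives
$$\operatorname{avg}\Phi(S'_{r,T},\rho_T)\ge\frac{s_T^2}{2\rho_T}+\frac{|\bar S'_T|}\alpha-\frac{\rho_T}{2\alpha^2}.$$
Off $\mathcal G$, the left sides of both inequalities are nonnegative, while $s_t\le2mT$ and $|\bar S'_T|\le mT$. Since $\mathbb P(\mathcal G^c)\le T^{-2}$, using them everywhere in (A.9) costs at most $C\Lambda m$.

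Let $w_t$ be the conditional variance of $X'_{r,t}$. Conditional independence gives $\mathbb E_ts_t^2=s_{t-1}^2+(1-1/R)w_t$. Telescoping $s_t^2/(2\rho_t)$ yields
$$\mathbb E\Big[\frac{s_T^2}{2\rho_T}+\sum_t\frac{\delta_ts_{t-1}^2}{2\rho_t\rho_{t-1}}\Big]=\mathbb E\sum_t\frac{(1-1/R)\,w_t}{2\rho_t}.\tag{A.10}$$
The scatter terms obtained from (A.9) dominate the left side, because $\rho_{t-1}\le\rho_t$.

By (A.6) and $g_t^2\le v_t/R$,
$$(1-1/R)\,w_t\ge(1-3/R)\,v_t-3m^2/T.$$
Also $v_t/(2\rho_t)=\delta_t-\delta_t^2/(2\rho_t)$. So the right side of (A.10) is at least $\mathbb E[\sum_t\delta_t-3\rho_T/R]-C\Lambda m$. This cancels the term $\sum_t\delta_t$ in (A.9) and leaves
$$\mathbb E\bar W\ge\frac{\mathbb E|\bar S'_T|}\alpha-\Big(\frac1{2\alpha^2}+\frac3R\Big)\mathbb E\rho_T-C\Lambda^4m.$$

**Step 5: conclusion.** We have $|\mathbb E\sum_tg_t|\le\mathbb E|\bar S'_T|+m$ and $\rho_T\le m+\sigma\sqrt{2T/b}$. Thus (A.5) is at most
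$$CD\Big[\Big(\frac1\alpha+\frac\alpha R\Big)\sigma\sqrt{T/b}+\alpha\Lambda^5m_0\Big].$$
Dividing by $T=n/b$ and summing over coordinates gives (5). ∎

### A.4 Proofs of Propositions 5 and 6 (tuning and memory)

*Proof of Proposition 5.* Apply Proposition 2 with $w$ in place of $n$ and $\zeta=1/(N^4\Gamma)$. Write $\bar\mu=\mathbb E|\mu|$ and $\bar\sigma=\mathbb E\sigma$. Part (a) and the support condition give $\bar\sigma\ge\max\{\frac12,\bar\mu\}$. By part (b), both $A$ and $1/\bar\mu$ are polynomial in $N\Gamma$. We may therefore assume $d\ge(A/(\zeta\bar\mu))^2$.

Draw $P_1,\dots,P_d$ independently from $\pi$. Let $\mu_i=\mu(P_i)$, $\sigma_i=\sigma(P_i)$ and $a=D\|\mu\|_1$. Define $f(\theta)=h(\langle\mu,\theta\rangle)$, where
$$h(t)=\begin{cases}0,&t\le-a,\\(t+a)^2/a,&-a\le t\le-a/2,\\t+3a/4,&t\ge-a/2.\end{cases}$$
This function is smooth and convex, and it vanishes at $-D\operatorname{sign}\mu$.

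An example $x$ has independent coordinates $x_i\sim P_i$, and its loss is $f(\theta)+\langle x-\mu,\theta\rangle$. Since $|\nabla_if|\le|\mu_i|$ and $B\le w$, condition (2) holds. Whenever $\langle\mu,\theta\rangle\ge-a/2$, the stochastic gradient equals $x$.

Consider the auxiliary run in which every stochastic gradient is replaced by its example $x$. Let $\phi$ be one term of one of its points. Condition on the seed and on $w$ examples that include those determining $\phi$. The $\mu_i$ are then independent with variances at most $A^2$, and part (c) controls their conditional means. Hence
$$\mathbb E|\langle\mu,\phi\rangle|\le\Gamma D\big(d\zeta\bar\mu+A\sqrt d\big)\le2Dd\bar\mu/N^4.$$

There are at most $N+1$ points, each with at most $N$ terms. By Markov's inequality, all points satisfy $|\langle\mu,\theta\rangle|\le Dd\bar\mu/(2N)$ except with probability $8/N$. By Chebyshev's inequality, $\|\mu\|_1\ge d\bar\mu/2$ and $\|\sigma\|_1\le2d\bar\sigma$ except with probability $8\zeta^2\le1/N$.

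On the intersection of these events, every point has $|\langle\mu,\theta\rangle|\le a/N$. By induction over steps, the true run coincides with the auxiliary run. Therefore
$$f(\hat\theta)\ge\frac{3a}4-\frac aN\ge\Big(1-\frac2N\Big)f(0).$$
Finally, $a\ge D\|\sigma\|_1\bar\mu/(4\bar\sigma)$, and part (b) completes the proof. ∎

*Proof of Proposition 6.* Truncate both Adam averages to the last $k$ steps. By Cauchy–Schwarz and $\beta_1\le\beta_2$, every entry of a truncated update is at most $(1-\beta_2)^{-1/2}\le\sqrt N$ in magnitude. The truncated method therefore has reach $\Gamma=N^{K+1}$ and memory $w=\min\{n,\max\{16,B,bk\}\}$.

Use the distribution of Proposition 5 for these parameters. In the auxiliary run, all gradient entries are at most $A\le N^{C_K}$, uniformly in $w$. Truncation changes $m$ by at most $\beta_2^kA$ and $\sqrt v$ by at most $\beta_2^{k/2}A$. It therefore changes each update entry by at most $\beta_2^{k/2}(A/\epsilon+A^2/\epsilon^2)$.

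Take $k=\lceil C'_K\log N/(1-\beta_2)\rceil$ with $C'_K$ large. Then truncation moves each point by at most $D/N$ in sup norm. On the event constructed above, the auxiliary run of untruncated Adam has $|\langle\mu,\theta\rangle|\le2a/N<a/2$ at every point. It thus equals the true run, and $f(\hat\theta)\ge f(0)/2$.

This event has probability at least $7/16$, and $f\ge0$. Hence $\operatorname{Risk}\ge c_Kw^{-\gamma}\log^{-5/2}N$. The claim follows from
$$w\le\frac{C_KB\log N}{\min\{1,\ R(1-\beta_2)\}}.\qquad∎$$
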